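# Minimax Performance Bounds over All Pooling Matrices under Multiplicative LogNormal Noise: The Cost of a Single Round of RT-PCR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pooled RT-PCR testing, the viral loads $x^*\in[0,\infty)^p$ of $p$ samples, at most $s$ of them non-zero, are inferred from $n$ pools. Each reading is multiplied by a lognormal factor whose logarithm has standard deviation $\kappa$. Das, Ninan, Bhaskar and Rajwade analysed the Lasso in a linearized form of this model. For Bernoulli pools of fixed density, their bound on $\|\hat x-x^*\|_2^2/\|x^*\|_1^2$ has order $\kappa^2s\ln p/n$. We determine how far this error can be lowered when both the estimator and the pooling matrix are free.

Let $\kappa$ be fixed, $s\to\infty$ and $n/(s\ln p)\to\infty$. Over all non-negative, possibly random, matrices chosen before testing, the minimax risk under the exact lognormal model is $(\tfrac12+o(1))\kappa^2\ln s/n$. Binary matrices are strictly worse: their constant lies between $6/\pi^2=0.6079\ldots$ and $\tfrac9{25}(1+\ln2)=0.6095\ldots$. With two or more rounds the risk is $(1+o(1))\kappa^2/n$. In this regime, a single round therefore costs a factor asymptotic to $\tfrac12\ln s$. The lower bounds are explicit and hold at every problem size.

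## 1. Introduction

Pooling lets a laboratory screen many samples with few RT-PCR reactions. Because each reaction returns a number, the results can also be used to estimate individual viral loads. A reaction takes hours, so schemes such as Tapestry [2] prepare all pools in advance and decode them by compressed sensing. The instrument reads a load on a logarithmic scale, which makes its error multiplicative.

Das et al. [1] gave guarantees for the Lasso and a weighted Lasso under this noise, building on the Poisson analysis of [3]. They use a Bernoulli($q$) matrix with $n\gtrsim s\ln p$ rows and a first-order expansion of the noise. For fixed $q$, their Propositions 1 and 3 give a high-probability bound whose leading term is

$$\frac{\|\hat x-x^*\|_2^2}{\|x^*\|_1^2}\lesssim\frac{\kappa^2s\ln p}{n}.\tag{1}$$

They prove no lower bound, and they leave the exact noise model and deterministic matrices for future work. Since the laboratory chooses the matrix, it is natural to ask for the smallest right-hand side that any matrix permits.

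In this paper, we answer that question for the expected error, including the leading constant. For fixed $\kappa$, as $s\to\infty$ and $n/(s\ln p)\to\infty$, the minimax risks are as follows.

| Pooling scheme (randomization allowed) | Minimax risk, up to a factor $1+o(1)$ |
|---|---|
| One round, arbitrary non-negative volumes | $\tfrac12\,\kappa^2\ln s/n$ |
| One round, binary matrix | between $0.6079$ and $0.6096$ times $\kappa^2\ln s/n$ |
| Two or more rounds | $\kappa^2/n$ |

The factor $\ln s$ does not come from searching for the infected samples. It is already present when $p=s$ and $n$ is arbitrarily large. A pool says much about a load only if that load is a sizeable share of the pool's total, and these shares add up to one. Loads of different magnitudes thus call for different pools, and a design fixed in advance must serve about $\ln s$ scales. Our main lower bound turns this observation into an inequality valid for every non-negative row. The matching design spreads both the pool sizes and the pipetted volumes over many scales.

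The closest earlier result is due to Idais and Schwabe [4, Theorem 3.1]. For gamma regression without an intercept, which has the same information matrix as our model, they find the A-optimal design when the parameter is known. It measures each coordinate separately, with frequency proportional to its size. We use their design in our two-round scheme. The one-round problem requires a single design that works for all parameters.

Logarithmic losses caused by an unknown scale also occur in Boolean group testing [5, 6]. Geometric ranges of pool sizes are standard there [7], and our binary lower bound borrows the idea of averaging over scales. Heavy-tailed non-negative sensing matrices were used for sparse recovery in [8]. Our other tools are the weighted van Trees inequality [9], elimination by negative pools (COMP) [2, 7], and one-step estimation [10].

Lastly, minimax lower bounds are known for compressed sensing with additive Gaussian noise [11] and Poisson noise [12]. The speckle model of [13] applies multiplicative noise to the signal before it is mixed. Recent work on RT-PCR treats loads of high dynamic range [14] and errors in the pooling matrix [15]. We know of no earlier determination of the minimax risk over pooling matrices for the present model.

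## 2. Theory

### 2.1 Problem Formulation

Let $\mathcal X_s$ be the set of non-zero vectors in $[0,\infty)^p$ with at most $s\le p$ non-zero entries. The $j$th pool is a row $A^j\in[0,\infty)^p$ of volumes. Following [1, 2], we observe

$$y_j=(A^jx^*)\,e^{\kappa w_j},\qquad j=1,\dots,n,\tag{2}$$

where the $w_j$ are independent $\mathcal N(0,1)$ variables. In the notation of [1], $\kappa=\sigma\ln(1+q_a)$. Rescaling a row does not change the information it gives, so no normalization is needed.

A *procedure* is a possibly randomized rule for choosing the pools, together with an estimator $\hat x$. Both may depend on $n,p,s,\kappa$. Its *risk* is

$$\sup_{x^*\in\mathcal X_s}\frac{\mathbb E\|\hat x-x^*\|_2^2}{\|x^*\|_1^2},$$

with the expectation taken over the noise and the randomization. We consider the infimum of the risk over three classes:

- $\mathcal R_+$: all rows are chosen before any outcome is seen.
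- $\mathcal R_{01}$: in addition, all entries are $0$ or $1$.
- $\mathcal R_{\rm ad}$: each row may depend on all earlier outcomes.

Given a law $\pi$ for a random row $a$, and $z\in\mathcal X_s$ with support $S$, define

$$F(z):=\mathbb E_{a\sim\pi}\left[\frac{a_Sa_S^T}{(a\cdot z)^2}\,\mathbf 1\{a\cdot z>0\}\right].$$

This is $\kappa^2$ times the Fisher information of one pool about the non-zero loads. We seek laws that satisfy the following condition with a small $\Gamma\ge1$.

**Condition $\mathscr C(\Gamma)$.** For every $z\in\mathcal X_s$, the matrix $F(z)$ is invertible and $\operatorname{tr}F(z)^{-1}\le\Gamma\|z\|_1^2$.

### 2.2 Estimation Method

Fix $\varepsilon\in(0,1)$, an integer $m\ge1$ and a row law $\pi$. The matrix has three independent blocks.

- One all-ones row, whose outcome we call $y_0$.
- $n_0=\lfloor\varepsilon n\rfloor$ *screening* rows with independent Bernoulli($1/s$) entries.
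- $n_1=\lfloor(n-n_0-1)/m\rfloor$ independent rows $a^1,\dots,a^{n_1}$ drawn from $\pi$, each repeated $m$ times.

The estimator has three steps.

1. **Pilot.** Let $\hat S$ consist of the samples that lie in no screening pool with outcome zero. For $i\in\hat S$, let $z_i$ be the geometric mean of the outcomes of the screening pools that meet $\hat S$ exactly in $\{i\}$. Set $z_i=0$ elsewhere. If $z$ is undefined or $z\notin\mathcal X_s$, put $\check x=0$ and skip Step 2.

2. **Correction.** Let $\bar y_j$ be $e^{-\kappa^2/(2m)}$ times the geometric mean of the $m$ outcomes of $a^j$. Set $\check x=0$ outside $\hat S$, and
$$\check x_{\hat S}=z_{\hat S}+F(z)^{-1}\frac1{n_1}\sum_{j:\,a^j\cdot z>0}\frac{\bar y_j-a^j\cdot z}{(a^j\cdot z)^2}\,a^j_{\hat S}.\tag{3}$$

3. **Projection.** Let $\hat x$ be the projection of $\check x$ onto the Euclidean ball of radius $ny_0$ about the origin.

If $\pi$ does not depend on $z$, all pools are tested in one round.

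### 2.3 Multiscale Pooling Designs

Let $s\ge3$. Both of our row laws first draw an intensity $t$ from an interval $[t_0,t_0+\tau]$. Given $t$, the entries of the row are independent. In each case $L$ is the constant that normalizes the density of $t$.

**Graded law.** Put $D=\lceil\sqrt{\ln s}\,\rceil$, $t_0=1/s$ and $\tau=D2^D$. Draw $t$ with density $1/(Lt)$ and set

$$a_i=\sum_{d=0}^{D-1}2^dN_{id},\qquad N_{id}\sim\text{Poisson}(t2^{-d}/D)\ \text{ independently}.$$

Each of the $D$ dose sizes contributes the same expected volume.

**Binary law.** Put $\tau=\tfrac12\ln\ln s$, $t_0=1/(\tau s)$ and $q_t=1-e^{-t}$. Draw $t$ with density $1/(Lq_t(1-q_t))$ and let $a_i\sim\text{Bernoulli}(q_t)$.

All propositions are proved in the Supplemental Material.

**Proposition 1. Information of the Multiscale Designs.** *As $s\to\infty$, uniformly in $p\ge s$:*

*(a) The graded law satisfies $\mathscr C(\Gamma)$ with $\Gamma=\tfrac12\ln s+O(\sqrt{\ln s})$.*

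*(b) The binary law satisfies $\mathscr C(\Gamma)$ with $\Gamma=\big(\tfrac9{25}(1+\ln2)+o(1)\big)\ln s$.*

**Proposition 2. Risk of the Estimator.** *Consider the following assumptions:*

- *A1. $\kappa>0$ is fixed.*
- *A2. $2\le s\le p$ and $n/(s\ln p)\to\infty$.*

*If these hold, $\varepsilon$ and $m$ are fixed, and $\pi$ satisfies $\mathscr C(\Gamma)$, then the procedure of Section 2.2 has risk at most*

$$(1+o(1))\,\frac{m(e^{\kappa^2/m}-1)}{1-\varepsilon}\cdot\frac{\Gamma}{n}.$$

*The same holds for the two-round procedure in which $\pi=\pi_z$ is chosen after the pilot, with $F(z)$ computed from $\pi_z$.*

**Comments on Propositions 1 and 2:**

1. The ratio between the largest and smallest non-zero loads is unrestricted.
2. Repeating rows removes the need for a Taylor expansion. Given a pilot with the correct support, (3) is exactly unbiased, and the noise factor $m(e^{\kappa^2/m}-1)$ tends to $\kappa^2$ as $m$ grows.

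### 2.4 Performance Bounds

**Proposition 3. Lower Bounds for Every Pooling Matrix.** *For all $n\ge1$, $1\le s\le p$ and $\kappa>0$:*

$$\text{(a)}\qquad\mathcal R_+\ge\frac{\kappa^2(\ln s-3)}{2(n+4\kappa^2s)};$$

$$\text{(b)}\qquad\mathcal R_{01}\ge\frac6{\pi^2}\cdot\frac{\kappa^2\ln(1+s)}{n\big(1+(24\kappa^2s/n)^{1/3}\big)^3};$$

$$\text{(c)}\qquad\mathcal R_{\rm ad}\ge\frac{\kappa^2}{n\big(1+(4\pi^2\kappa^2/n)^{1/3}\big)^3}.$$

Together, the three propositions give our main result.

**Proposition 4. Minimax Risk.** *Under A1 and A2, as $s\to\infty$,*

$$\mathcal R_+=\Big(\frac12+o(1)\Big)\frac{\kappa^2\ln s}{n},\qquad\mathcal R_{\rm ad}=(1+o(1))\frac{\kappa^2}{n},$$

$$\frac6{\pi^2}-o(1)\le\frac{n\,\mathcal R_{01}}{\kappa^2\ln s}\le\frac{9(1+\ln2)}{25}+o(1).$$

*The asymptotic value of $\mathcal R_{\rm ad}$ is attained with two rounds of binary pools.*

**Comments on Propositions 3 and 4:**

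1. In the regime of Proposition 4, the rate (1) can be improved in one round by a factor of order $s\ln p/\ln s$, and by no more. The lower bounds cover all deterministic matrices, including those of [2].

2. The limit also applies to high-probability guarantees. In the same regime, suppose $n\le p^{1-\gamma}$ for a fixed $\gamma>0$. Suppose that, for every $x^*\in\mathcal X_s$, a one-round procedure achieves $\|\hat x-x^*\|_2^2\le r\|x^*\|_1^2$ with probability at least $1-c'/p$, where $c'$ is fixed. Lemma 2 below, with $\Lambda=p^{\gamma/3}$, turns it into a procedure with $n+1$ pools and risk at most $r+o(1/n)$. Hence $r\ge(\tfrac12-o(1))\kappa^2\ln s/n$.

3. Proposition 3 holds in the linearized model $y_j=A^jx^*(1+\kappa w_j)$ of [1], with $\kappa^2$ replaced by $\kappa^2/(1+2\kappa^2)$. The only change in the proof is that $w_j/\kappa$ in (5) becomes $w_j/\kappa+w_j^2-1$, which has variance $\kappa^{-2}+2$.

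4. The result also solves a design problem asymptotically. By [4, Theorem 3.1], the smallest possible $\operatorname{tr}F(z)^{-1}$ for known $z$ is $\|z\|_1^2$. Thus $1/\Gamma$ is a guaranteed A-efficiency over $\mathcal X_s$. Letting $n\to\infty$ in Propositions 2 and 3(a), and then $m\to\infty$ and $\varepsilon\to0$, gives $\Gamma\ge(\ln s-3)/2$ for every row law. The best guaranteed A-efficiency is therefore $(2+o(1))/\ln s$.

5. The upper bounds use random matrices. They also use the fact that an uninfected pool returns exactly zero, as in (2). We make no claim for approximately sparse loads or false-positive readings.

## 3. Numerical Results

We evaluate Proposition 3(b) at parameters used in the experiments of [1]: $p=1000$, $n=500$, $\sigma=0.05$ and $q_a=0.95$, so that $\kappa\approx0.0334$. The entries are values of formulas; no simulation is involved.

| $s$ | 20 | 40 | 80 | 150 |
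|---|---|---|---|---|
| Lower bound on $n\mathcal R_{01}/\kappa^2$ | 1.38 | 1.56 | 1.70 | 1.76 |
| The factor $s\ln p$ in (1) | 138 | 276 | 553 | 1036 |

Already at these sizes, every one-round binary procedure has risk above $\kappa^2/n$. Our upper bounds are asymptotic, and we do not claim that they are attained here.

## 4. Conclusion

For fixed noise level, $s\to\infty$ and $n/(s\ln p)\to\infty$, the best one-round procedure has risk asymptotic to $\kappa^2\ln s/(2n)$. Restricting the volumes to $0$ and $1$ raises this by between $21.5\%$ and $22\%$. A second round removes the logarithm.

We have not closed the gap of less than $0.3\%$ between the two binary constants, and we conjecture that $6/\pi^2$ is correct. Also open are the exact risk when $n$ is only a constant multiple of $s\ln p$, and the effect of a small background load in every sample.

---

# Supplemental Material

## S1. Preliminaries

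The first lemma is a form of the weighted van Trees inequality [9]. We include its proof because our priors have an atom at zero.

**Lemma 1.** *Let $0<\alpha<\beta<\infty$, and let $f>0$ on $(\alpha,\beta)$ satisfy $\int f\le1$. Let $X_1,\dots,X_s$ be independent, each with density $f$ on $(\alpha,\beta)$ and its remaining probability at $0$. Put $X_i=0$ for $i>s$. Let $h$ be Lipschitz on $[\alpha,\beta]$ with $h(\alpha)=h(\beta)=0$, and define*

$$Q(a,x):=\sum_{i:\,a_ix_i>0}\frac{h(x_i)^2}{f(x_i)^2}\,\frac{a_i^2}{(a\cdot x)^2}.$$

*Then every procedure with finite risk $R$, adaptive or not, satisfies*

$$R\;\mathbb E\|X\|_1^2\ge\frac{\big(s\int h\big)^2}{\kappa^{-2}\sum_{j=1}^n\mathbb E\,Q(A^j,X)+s\int (h')^2/f},\tag{4}$$

*whenever the denominator is finite and positive.*

*Proof.* Fix the procedure's internal randomness, so that each row is a function of the earlier outcomes. Fix also the support of $x$. A pool that misses the support returns zero, and every other pool has a lognormal density that is smooth in the non-zero loads. For $i$ in the support, the likelihood $\mathcal L_x(y)$ therefore satisfies

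$$\partial_i\ln\mathcal L_x=\sum_{j:\,A^jx>0}\frac{A_{ji}}{A^jx}\cdot\frac{w_j}{\kappa}.\tag{5}$$

Define

$$Z_i:=\frac{h'(X_i)+h(X_i)\,\partial_i\ln\mathcal L_X}{f(X_i)}\ \text{ if }X_i>0,\qquad Z_i:=0\ \text{ otherwise}.$$

Given $X$, the terms of (5) are martingale differences. Hence $\sum_i\mathbb EZ_i^2$ equals the denominator in (4).

Fix $y$ and the loads other than $x_i$. Since $h$ vanishes at both endpoints,

$$\int_\alpha^\beta(\hat x_i-x_i)\,\partial_i\big(h(x_i)\mathcal L_x(y)\big)\,dx_i=\int_\alpha^\beta h(x_i)\mathcal L_x(y)\,dx_i.$$

Integrating over the remaining variables gives $\mathbb E[(\hat x_i-X_i)Z_i]=\int h$ for each $i\le s$. Fubini's theorem applies because both factors are square integrable on $\{X_i>0\}$. By the Cauchy–Schwarz inequality,

$$\Big(s\int h\Big)^2\le\mathbb E\Big[\sum_{i:\,X_i>0}(\hat x_i-X_i)^2\Big]\sum_i\mathbb EZ_i^2.$$

The first factor on the right is at most $R\,\mathbb E\|X\|_1^2$. ∎

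**Lemma 2.** *Let $y_0$ be the outcome of an all-ones pool, let $\Lambda\ge1$, and let $\hat x$ be the projection of an estimator $\check x$ onto the ball of radius $\Lambda y_0$ about the origin. For any event $\mathscr E$ independent of $y_0$,*

$$\mathbb E\|\hat x-x^*\|_2^2\le\mathbb E\big[\|\check x-x^*\|_2^2\mathbf 1_{\mathscr E^c}\big]+4\|x^*\|_1^2\Big(e^{-(\ln\Lambda)^2/(2\kappa^2)}+\Lambda^2e^{2\kappa^2}\mathbb P(\mathscr E)\Big).$$

*Proof.* The event $\Lambda y_0<\|x^*\|_1$ has probability at most $e^{-(\ln\Lambda)^2/(2\kappa^2)}$, and on it the error is at most $2\|x^*\|_1$. Otherwise $x^*$ lies in the ball. The projection then does not increase the error, and it leaves an error of at most $2\Lambda y_0$. Use the first fact on $\mathscr E^c$ and the second on $\mathscr E$, together with $\mathbb Ey_0^2=e^{2\kappa^2}\|x^*\|_1^2$. ∎

## S2. Proof of Proposition 1

### S2.1 A diagonal lower bound on $F(z)$

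Fix $z\in\mathcal X_s$ with support $S$, and put $M=\|z\|_1$. Define

$$\psi(\phi)=\frac1D\sum_{d=0}^{D-1}2^{-d}\big(1-e^{-2^d\phi}\big)\ \text{ (graded law)},\qquad\psi(\phi)=1-e^{-\phi}\ \text{ (binary law)}.$$

In both cases $\psi'(0)=1$, and $\rho:=-\psi''$ is a probability density on $(0,\infty)$. Put $\Psi(\theta)=\sum_{i\in S}\psi(\theta z_i)$. Since $u^{-2}=\int_0^\infty\theta e^{-\theta u}d\theta$ for $u>0$,

$$F(z)=\int_0^\infty\theta\;\mathbb E\big[a_Sa_S^Te^{-\theta a\cdot z}\big]\,d\theta.$$

Given $t$, reweight the law of $a$ in proportion to $e^{-\theta a\cdot z}$. The entries remain independent; call their new variances $V_i$. A second-moment matrix dominates the covariance matrix, so

$$\mathbb E\big[a_Sa_S^Te^{-\theta a\cdot z}\mid t\big]\succeq\mathbb E\big[e^{-\theta a\cdot z}\mid t\big]\operatorname{diag}(V_i).$$

For the graded law, $\mathbb E[e^{-\phi a_i}\mid t]=e^{-t\psi(\phi)}$, and hence $V_i=t\rho(\theta z_i)$. For the binary law, Bernoulli's inequality gives

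$$\mathbb E[e^{-\phi a_i}\mid t]=1-q_t\psi(\phi)\ge(1-q_t)^{\psi(\phi)}=e^{-t\psi(\phi)},$$

and

$$V_i=\frac{q_t(1-q_t)e^{-\theta z_i}}{(1-q_t\psi(\theta z_i))^2}\ge q_t(1-q_t)\rho(\theta z_i).$$

In each case the density of $t$ cancels the factor in front of $\rho$. Thus

$$\mathbb E\big[a_Sa_S^Te^{-\theta a\cdot z}\big]\succeq\frac1L\Big(\int_{t_0}^{t_0+\tau}e^{-t\Psi(\theta)}dt\Big)\operatorname{diag}\big(\rho(\theta z_i)\big).$$

Put $\xi=t_0s\,\psi(\infty)$, so that $t_0\Psi\le\xi$. Since $1-e^{-u}\ge u/(1+u)$, the integral over $t$ is at least $e^{-\xi}/(\Psi+1/\tau)$. We obtain

$$F(z)\succeq\operatorname{diag}(J_i),\qquad J_i:=\frac{e^{-\xi}}{L}\int_0^\infty\frac{\theta\rho(\theta z_i)}{\Psi(\theta)+1/\tau}\,d\theta>0.$$

For any function $\omega\ge0$, the Cauchy–Schwarz inequality gives

$$\frac{(\int\rho\omega)^2}{z_i^2}=\Big(\int_0^\infty(\rho\omega)(\theta z_i)\,d\theta\Big)^2\le Le^{\xi}J_i\int_0^\infty(\rho\omega^2)(\theta z_i)\,\frac{\Psi(\theta)+1/\tau}{\theta}\,d\theta.$$

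Summing the resulting bounds on $1/J_i$ and using $\sum_iz_i^2\le M^2$, we get

$$\operatorname{tr}F(z)^{-1}\le\frac{Le^{\xi}}{(\int\rho\omega)^2}\Big(I+\frac{M^2}{\tau}\int_0^\infty\frac{(\rho\omega^2)(\phi)}{\phi}\,d\phi\Big),\tag{6}$$

where

$$I:=\sum_{i\in S}z_i^2\int_0^\infty(\rho\omega^2)(\theta z_i)\,\frac{\Psi(\theta)}{\theta}\,d\theta.$$

### S2.2 The graded law

Take $\omega(\phi)=\mathbf 1\{\phi\ge2^{-D}\}$. Since $\rho\le2^D/D$, we have $\int\rho\omega\ge1-1/D$. The second term in the bracket of (6) is at most $M^22^D/\tau=M^2/D$. Also $\xi\le2/D$ and $L=\ln(1+sD2^D)\le\ln s+2D$.

To bound $I$, note that

$$\frac{1-e^{-u}}u-e^{-u}=\frac1u\int_0^uve^{-v}dv\le\min\Big(\frac u2,\frac1u\Big).$$

Sum this over $u=2^d\phi$ for $0\le d<D$. The terms with $u\le1$ contribute at most $1$, and the others at most $2$. Therefore $\psi(\phi)/\phi\le\psi'(\phi)+3/D$, which gives

$$\Psi(\theta)/\theta\le\Psi'(\theta)+3M/D.$$

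Moreover $\sum_iz_i^2\rho(\theta z_i)=-\Psi''(\theta)$, $\Psi'(0)=M$ and $\Psi'(\infty)=0$. Hence

$$I\le\int_0^\infty-\Psi''(\theta)\Big(\Psi'(\theta)+\frac{3M}D\Big)d\theta=\Big(\frac12+\frac3D\Big)M^2.$$

By (6), Condition $\mathscr C(\Gamma)$ holds with

$$\Gamma=\frac{(\ln s+2D)\,e^{2/D}}{(1-1/D)^2}\Big(\frac12+\frac4D\Big)=\frac12\ln s+O(\sqrt{\ln s}).$$

### S2.3 The binary law

Now $\rho(\phi)=e^{-\phi}$ and $\xi=1/\tau\to0$. With $t_1=t_0+\tau$,

$$L=\Big[e^t+\ln(e^t-1)\Big]_{t_0}^{t_1}\le e^{t_1}+t_1+\ln(1/t_0)=(1+o(1))\ln s.$$

Take $\omega(\phi)=(1+\tfrac23\phi)\mathbf 1\{\phi\ge\tau^{-1/2}\}$. Then $\int\rho\omega\to5/3$, and the second term in the bracket of (6) is $O(M^2\tau^{-1/2})$. It remains to prove that $I\le(1+\ln2)M^2$.

For $r>0$ and $b=1/(1+r)$, direct integration gives

$$\frac1r\int_0^\infty e^{-\phi}\Big(1+\frac23\phi\Big)^2\frac{1-e^{-r\phi}}{\phi}\,d\phi=\frac{b\ln(1/b)}{1-b}+\frac43b+\frac49b(1+b)=:K(b).$$

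Drop the indicator in $\omega$, apply this identity with $r=z_k/z_i$, and symmetrize in $i$ and $k$. With $b_{ik}=z_i/(z_i+z_k)$, this yields

$$I\le\sum_{i,k\in S}z_iz_k\,\frac{K(b_{ik})+K(1-b_{ik})}2.\tag{7}$$

Since $\frac{b\ln(1/b)}{1-b}=\int_0^1\frac{b\,du}{u+(1-u)b}$, we have $K''(b)=\frac89-H(b)$, where

$$H(b)=\int_0^1\frac{2u(1-u)}{(u+(1-u)b)^3}\,du.$$

The function $H$ is convex, so

$$\frac{H(b)+H(1-b)}2\ge H(\tfrac12)=12-16\ln2>0.9>\frac89.$$

Thus $K(b)+K(1-b)$ is concave on $(0,1)$. It is symmetric about $\tfrac12$, so its maximum is $2K(\tfrac12)=2(1+\ln2)$. Now (7) gives $I\le(1+\ln2)M^2$, and (6) proves part (b). ∎

## S3. Proof of Proposition 2

### S3.1 The pilot

Let $S$ be the support of $x^*$, and fix $\eta\in(0,1]$. Let $\mathscr E$ be the complement of the event that $\hat S=S$, the pilot is defined, and $|\ln(z_i/x_i^*)|\le\eta/2$ for all $i\in S$.

We always have $S\subseteq\hat S$. Since $(1-1/s)^s\ge1/4$, a screening row contains a given sample $i$ and no member of $S\setminus\{i\}$ with probability at least $1/(4s)$. Applied to $i\notin S$, this gives $\mathbb P(\hat S\ne S)\le pe^{-n_0/(4s)}$.

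For $i\in S$, let $m_i$ be the number of such rows. By the Chernoff bound, $m_i\ge n_0/(8s)$ except with probability at most $e^{-n_0/(32s)}$.

These events depend only on the screening matrix. Given a matrix for which $\hat S=S$ and all $m_i\ge n_0/(8s)$, we have $\ln(z_i/x_i^*)\sim\mathcal N(0,\kappa^2/m_i)$. Consequently,

$$\mathbb P(\mathscr E)\le pe^{-n_0/(4s)}+se^{-n_0/(32s)}+2se^{-\eta^2n_0/(64\kappa^2s)}\le4pe^{-cn/s}$$

for large $n$, where $c>0$ depends only on $\varepsilon,\eta,\kappa$. By A2,

$$n^3\,\mathbb P(\mathscr E)\le4(n/s)^3p^4e^{-cn/s}\to0.\tag{8}$$

### S3.2 The correction

Condition on a screening block for which $\mathscr E$ does not occur. Then $|x_i^*-z_i|\le\eta z_i$ for all $i$, and $\|z\|_1\le(1+\eta)\|x^*\|_1$. With $\nu=e^{\kappa^2/m}-1$, the moments of the lognormal law give

$$\mathbb E[\bar y_j\mid a^j]=a^j\cdot x^*,\qquad\operatorname{Var}(\bar y_j\mid a^j)=\nu\,(a^j\cdot x^*)^2.$$

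Because $a^j$ is non-negative,

$$\mathbb E\big[(\bar y_j-a^j\cdot z)^2\mid a^j\big]\le\nu_\eta\,(a^j\cdot z)^2,\qquad\nu_\eta:=\eta^2+(1+\eta)^2\nu.$$

Let $U_j$ be the $j$th summand in (3), taken to be zero if $a^j\cdot z=0$. The $U_j$ are independent and satisfy

$$\mathbb EU_j=F(z)(x^*-z)_S,\qquad\mathbb E[U_jU_j^T]\preceq\nu_\eta F(z).$$

So $\check x_S$ has conditional mean $x^*_S$ and conditional covariance at most $\nu_\eta F(z)^{-1}/n_1$. This reasoning is unchanged if $\pi$ depends on $z$.

Take traces, use $\mathscr C(\Gamma)$, and apply Lemma 2 with $\Lambda=n$. By (8), uniformly in $x^*$,

$$\frac{\mathbb E\|\hat x-x^*\|_2^2}{\|x^*\|_1^2}\le\frac{(1+\eta)^2\nu_\eta\,\Gamma}{n_1}+o(1/n).$$

Finally, $n_1\sim(1-\varepsilon)n/m$ and $\Gamma\ge1$. Since $\eta$ can be arbitrarily small, the proposition follows. ∎

## S4. Proof of Proposition 3

Throughout, $R$ is the risk of a procedure in the relevant class, and we may assume $R<\infty$.

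### S4.1 Arbitrary non-negative matrices

Part (a) is trivial unless $\ln s>3$. Apply Lemma 1 on $(1,s)$ with

$$f(v)=\frac1{2v^2\sqrt{\ln v}},\qquad h(v)=\frac{\chi(v)}{\sqrt2\,v},\qquad\chi(v)=\min\{1,\ \ln v,\ \ln(s/v)\}.$$

This is allowed because $\int_1^\infty f=\sqrt\pi/2<1$. These choices satisfy

$$\frac{h(v)^2}{f(v)}\le\sqrt{\ln v}=\int_1^vuf(u)\,du=:B(v).$$

The main step is to show that

$$\mathbb E\,Q(a,X)\le1\qquad\text{for every fixed }a\in[0,\infty)^p.\tag{9}$$

Fix $i\le s$ with $a_i>0$, and condition on $T=\sum_{k\ne i}a_kX_k$, which is non-negative and independent of $X_i$. The $i$th term of $Q$ has conditional expectation at most

$$\int_1^s\frac{B(v)\,a_i^2}{(a_iv+T)^2}\,dv=-\frac{B(s)\,a_i}{a_is+T}+\int_1^s\frac{a_iv}{a_iv+T}\,f(v)\,dv.$$

Here we integrated by parts, using $B(1)=0$ and $B'(v)=vf(v)$. Discard the negative term and sum over $i$:

$$\mathbb E\,Q(a,X)\le\mathbb E\sum_{i:\,a_iX_i>0}\frac{a_iX_i}{a\cdot X}\le1.$$

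This proves (9). In a one-round procedure the matrix is independent of $X$, so $\sum_j\mathbb E\,Q(A^j,X)\le n$.

We now compute the other terms of (4). First, $\int h=(\ln s-1)/\sqrt2$. Next, $|v\chi'(v)-\chi(v)|\le2$ almost everywhere, so

$$\int\frac{(h')^2}f\le4\int_1^\infty\frac{\sqrt{\ln v}}{v^2}\,dv=2\sqrt\pi<4.$$

Put $\ell=\sqrt{\ln s}>1$. Then $\mathbb EX_1=\ell$, and the substitution $v=e^{u^2}$ gives

$$\mathbb EX_1^2=\int_0^\ell e^{u^2}du\le\int_0^\ell e^{u\ell}du\le s.$$

Hence $\mathbb E\|X\|_1^2\le s^2(\ln s+1)$. Substituting in (4),

$$R\ge\frac{(\ln s-1)^2}{2(\ln s+1)}\cdot\frac{\kappa^2}{n+4\kappa^2s}\ge\frac{\kappa^2(\ln s-3)}{2(n+4\kappa^2s)}.$$

### S4.2 Binary matrices

For $\delta>0$, let $g(v)=\frac2\delta\sin^2(\pi(v-1)/\delta)$ on $(1,1+\delta)$. Then $\int g=1$ and $\int(g')^2/g=4\pi^2/\delta^2$.

For $\lambda\in(0,1)$, apply Lemma 1 with $f=h=\lambda g$. Let $N_j$ be the number of infected samples in pool $j$. Every non-zero load is at least $1$, so $Q(A^j,X)\le\mathbf 1\{N_j\ge1\}/N_j$. Also $\mathbb E\|X\|_1^2\le(1+\delta)^2s\lambda(1+s\lambda)$. Thus (4) gives

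$$\frac{s\lambda}{1+s\lambda}\le R(1+\delta)^2\Big(\frac1{\kappa^2}\sum_{j=1}^n\mathbb E_\lambda\frac{\mathbf 1\{N_j\ge1\}}{N_j}+\frac{4\pi^2s\lambda}{\delta^2}\Big).\tag{10}$$

If a fixed pool contains $r$ of the first $s$ samples, its count $N$ is Binomial$(r,\lambda)$. The beta integral gives

$$\int_0^1\mathbb E_\lambda\frac{\mathbf 1\{N\ge1\}}{N}\,\frac{d\lambda}\lambda=\sum_{k=1}^r\frac1k\binom rk\int_0^1\lambda^{k-1}(1-\lambda)^{r-k}d\lambda=\sum_{k=1}^r\frac1{k^2}<\frac{\pi^2}6.$$

The law of a one-round matrix does not depend on $\lambda$. Integrating (10) against $d\lambda/\lambda$ therefore yields

$$\ln(1+s)\le R(1+\delta)^2\Big(\frac{\pi^2n}{6\kappa^2}+\frac{4\pi^2s}{\delta^2}\Big).$$

Taking $\delta=(24\kappa^2s/n)^{1/3}$ proves part (b).

### S4.3 Adaptive procedures

Since $\mathcal X_1\subseteq\mathcal X_s$, we may take $s=1$. Apply Lemma 1 with $f=h=g$. Then $Q(a,X)\le X_1^{-2}\le1$ for every row, however it was chosen. Thus

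$$R(1+\delta)^2\ge\Big(\frac n{\kappa^2}+\frac{4\pi^2}{\delta^2}\Big)^{-1}.$$

Taking $\delta=(4\pi^2\kappa^2/n)^{1/3}$ proves part (c). ∎

## S5. Proof of Proposition 4

Under A1 and A2 we have $\kappa^2s/n\to0$, so Proposition 3 gives all three lower bounds.

For the one-round upper bounds, apply Proposition 2 to the two laws of Proposition 1. With the binary law, all three blocks of the matrix are binary.

For two rounds, let $\pi_z$ test sample $i$ alone with probability $z_i/\|z\|_1$, as in [4]. Then $F(z)=\operatorname{diag}\big(1/(z_i\|z\|_1)\big)$, so $\operatorname{tr}F(z)^{-1}=\|z\|_1^2$. Proposition 2 applies with $\Gamma=1$.

In each of the three cases, the minimax risk $\mathcal R$ thus satisfies

$$\limsup\frac{n\mathcal R}{\kappa^2\Gamma}\le\frac{m(e^{\kappa^2/m}-1)}{\kappa^2(1-\varepsilon)}$$

for every fixed $m$ and $\varepsilon$. The right-hand side tends to $1$ as $m\to\infty$ and $\varepsilon\to0$. ∎
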